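\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\et}{\boldsymbol{\eta}}
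\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ERR}{\operatorname{ERR}}
\newcommand{\ind}{\mathbf{1}}

\title{On the optimal greedy block coordinate descent methods with adaptive
momentum for solving large Gaussian least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy block coordinate descent methods with momentum are usually tested on
Gaussian matrices, where they appear to be accelerated. We determine the best
performance that methods built on sparse matrix-vector products can have on
these matrices. Let the coefficient matrix be $m\times n$ with
$n/m\to\rho\in(0,1)$, let the right-hand side be independent of it, and measure
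work by the number of columns of the normal matrix that enter products, divided
by $n$. We first prove that the root-mean-square selection rule of Tan, Deng,
Qiu and Guo, combined with a parameter-free conjugate momentum, needs a number
of iterations that is linear in the condition number and independent of the
dimension. We then prove that with small greedy blocks the work per $e$-fold
reduction of the squared error tends to an explicit constant $w(\rho)$. For
every $\rho$ this is less than the work of the conjugate gradient method, and
the ratio tends to six as the condition number grows. Finally, we prove that
$w(\rho)$ is optimal among all adaptive, possibly randomized algorithms that
make $o(n)$ such products. The proofs rest on an exact identity: the scaled
residual of the normal equations is a projected Brownian motion whose clock is
the reciprocal of the squared residual norm.
\end{abstract}

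\noindent\textbf{Keywords:} Linear least-squares problem, Greedy block coordinate
descent method, Adaptive momentum, Conjugate gradient method, Average-case
complexity

\section{Introduction}\label{sec:1}
Large least-squares problems are commonly solved either by Krylov subspace
methods, which use the whole matrix at each step, or by coordinate methods,
which use a few columns. We compare the two approaches for the problem
\begin{equation}\label{eq:ls}
  \min_{\x\in\R^n}\|\bb-\A\x\|_2 ,
\end{equation}
where $\A\in\R^{m\times n}$ $(m>n)$ has rank $n$. Its solution $\x_\star$ solves
the normal equations $\bH\x=\A^T\bb$ with $\bH=\A^T\A$. The accuracy of an
approximation $\x$ is measured by
\[
  \ERR(\x)=\frac{\|\A(\x-\x_\star)\|_2^2}{\|\A\x_\star\|_2^2}.
\]
Our subject is the \emph{Gaussian model}: the entries of $\A$ are independent
standard normal variables, $\bb\neq\mathbf 0$ is any vector independent of $\A$,
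and $n\to\infty$ with $n/m\to\rho\in(0,1)$. The condition number of $\A$ then
tends to $\kappa=(1+\sqrt\rho)/(1-\sqrt\rho)$.

\subsection{The coordinate descent methods}
When $\bH$ is available, a coordinate step uses one column of $\bH$ to update
the residual of the normal equations, while a step of the conjugate gradient
(CG) method uses all $n$ columns. We call the total number of columns used,
divided by $n$, the \emph{work}. In the Gaussian model the behavior of the CG
method is asymptotically deterministic \cite{DT,PT}. Up to rounding, it reaches
$\ERR\le\varepsilon$ with work
\begin{equation}\label{eq:L}
  \frac{L}{\log(1/\rho)},\qquad\text{where}\quad
  L=\log\Bigl(\rho+\frac{1-\rho}{\varepsilon}\Bigr).
\end{equation}

The bounds of Leventhal and Lewis \cite{LL} for randomized coordinate descent
and of Bai and Wu \cite{BW} for its greedy version give work
$O(\kappa^2\log(1/\varepsilon))$ in this model. The accelerated method of Lee
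and Sidford \cite{LS} attains the order $O(\kappa\log(1/\varepsilon))$ of
\eqref{eq:L}. Its bound improves on that of the CG method when the average
eigenvalue of $\bH$ is much smaller than the largest one, and Derezi\'nski et
al.\ \cite{DNRY} obtained gains over Krylov methods for spectra with large
outliers. Gaussian matrices have neither feature. If every matrix-vector product
is charged in full, Krylov methods have the optimal worst-case order; see
\cite{Sh} and the references therein. Such lower bounds say nothing about cheap
products with sparse vectors.

\subsection{The block coordinate descent methods}
Greedy block methods update all coordinates whose residual entries exceed a
threshold. Examples are the GBGS \cite{LZ}, MRBGS \cite{LJG} and FBCD \cite{CH}
methods. Tan, Deng, Qiu and Guo \cite{TDQG} took the root mean square of the
residual as the threshold and added Polyak's momentum \cite{Po}, which gives the
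mADBCD method. For Gaussian matrices with $m/n=10,\,4,\,2,\,1.6$, that is,
$\kappa\approx1.9,\,3,\,5.8,\,8.5$, they report about $12,\,18,\,37,\,59$
iterations with a hand-tuned momentum, against about $52,\,122,\,505,\,1166$ for
the FBCD method. The first counts grow roughly like $\kappa$ and hardly depend
on $n$. Their theorem, however, guarantees only
$O(n\kappa^2\log(1/\varepsilon))$ iterations if the block sizes are not known,
and its bound is best without momentum. They ask for an efficient block method
with adaptively chosen momentum. Related row-action methods with fixed or
adaptive momentum were studied in \cite{WZW,ZHSX}.

Behind these experiments lies a more basic question. Can greedy selection with
momentum be cheaper than the CG method on such problems, and by how much? We
answer it exactly. We choose the momentum so that each step is conjugate to all
earlier ones, and call the result the cmADBCD method. In the Gaussian model, the
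following statements hold with probability tending to one.
\begin{enumerate}
\item With the selection rule of \cite{TDQG}, the method needs at most
$\frac32\kappa\log(1/\varepsilon)+1$ iterations (Theorem \ref{thm:rms}). For
$\rho\ge1/2$ its rate per flop is better than that of the CG method even if
$\bH$ is never formed (Remark \ref{rem:flops}).
\item If the $\lceil\delta n\rceil$ largest residual entries are selected, the
work is at most $w_\delta(\rho)L+2$, and $w_\delta(\rho)$ tends to an explicit
constant $w(\rho)$ as $\delta\to0$ (Theorem \ref{thm:upper}). We have
\[
  w(\rho)<\frac1{\log(1/\rho)}\quad\text{for all }\rho,\qquad
  w(\rho)\sim\frac16\cdot\frac1{\log(1/\rho)}\quad\text{as }\rho\to1 .
\]
\item No algorithm that makes $o(n)$ products succeeds with a work budget below
$w(\rho)L-2$, whatever its blocks, directions, momentum and memory
(Theorem \ref{thm:lower}).
\end{enumerate}
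Thus the optimal work is $w(\rho)L$ up to an additive error of at most $2$. We
know of no earlier proof that a greedy coordinate method is cheaper than the CG
method on Gaussian matrices, and of no earlier sharp lower bound in this cost
model.

Several ingredients come from earlier work. The iteration is the untruncated
flexible CG method \cite{AV,No} with thresholding in the role of the
preconditioner, and it is also related to gradient pursuit \cite{BD}. Knyazev
and Lashuk \cite{KL} showed that, for general variable preconditioners, this
iteration can be as slow as steepest descent. Conditioning a Gaussian matrix on
adaptive products is standard in the theory of message passing \cite{Bo,BM},
including versions with partial updates \cite{RNR}, and was used for query lower
bounds in \cite{BHSW}. Our analysis leads to the problem of keeping a Brownian
motion small by occasional resets. {\AA}str\"om and Bernhardsson \cite{AB}
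observed that resetting at the levels $\pm a$ gives the variance $a^2/6$, and
this is the origin of our factor six. Comparisons of tail functions like those
in Sections \ref{sec:4} and \ref{sec:5} appear in remote estimation \cite{HMY}
and in free boundary problems \cite{CDGP}.

Section \ref{sec:2} defines the class of algorithms and derives the Brownian
representation. Section \ref{sec:3} introduces the cmADBCD method and analyzes
it for the root-mean-square rule. Section \ref{sec:4} treats small greedy
blocks. Section \ref{sec:5} compares the result with every other algorithm of
the class and with the CG method. Section \ref{sec:6} states what remains open.

\section{Necessary notation and preliminary results}\label{sec:2}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$
for the $j$th coordinate vector, $\A_\tau$ for the columns of $\A$ indexed by
$\tau$, and $\sigma_{\min}$, $\sigma_{\max}$ for extreme singular values.
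Logarithms are natural. The letters $\xi,\xi_0,\xi_1,\dots$ denote standard
normal variables, independent of each other and of the other variables in the
same formula. The symbol $o_P(1)$ denotes a quantity that tends to zero in
probability as $n\to\infty$. The numbers $\rho$, $\delta$ and
$\varepsilon\in(0,1)$ do not depend on $n$. By conditioning and scaling, we
assume in the Gaussian model that $\bb$ is a fixed unit vector.

\textbf{The mADBCD method.} Given $\s^{(k)}=\A^T(\bb-\A\x^{(k)})$, the method of
\cite{TDQG} forms
\begin{equation}\label{eq:rms}
  \tau_k=\bigl\{j:\ |(\s^{(k)})_j|^2\ge\|\s^{(k)}\|^2/n\bigr\}
\end{equation}
and $\et_k=\sum_{j\in\tau_k}(\s^{(k)})_j\mathbf e_j$. With a fixed $\beta\ge0$,
it sets
\[
  \x^{(k+1)}=\x^{(k)}+\frac{\et_k^T\s^{(k)}}{\|\A\et_k\|^2}\,\et_k
  +\beta(\x^{(k)}-\x^{(k-1)}).
\]

\textbf{The column methods.} The next definition covers the CG method, the
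mADBCD method with any fixed or adaptive momentum, and the methods of this paper.

\begin{definition}\label{def:col}
A \emph{column method} is given $\bb$, $\A^T\bb$ and a random seed independent
of $\A$. For $k=0,\dots,K-1$ it chooses $\et_k\in\R^n$ as an arbitrary
measurable function of what it has seen, and receives $\A\et_k$ and $\bH\et_k$.
It then outputs any vector $\hat\x$ determined by this information. The number
of products is $K$, and the work is
$\frac1n\sum_{k<K}|\operatorname{supp}\et_k|$.
\end{definition}

For a column method, let $\V_k=\operatorname{span}(\et_0,\dots,\et_{k-1})$, let
$\bP_k$ be the orthogonal projector onto $\V_k^\perp$, and let $\x^{(k)}$ from
now on denote the minimizer of $\|\bb-\A\x\|$ over $\V_k$. With
$\br^{(k)}=\bb-\A\x^{(k)}$ and $\s^{(k)}=\A^T\br^{(k)}$, put
\[
  t_k=\frac1{\|\br^{(k)}\|^2},\qquad \y_k=t_k\,\s^{(k)},\qquad
  t_\star=\frac1{\|\bb-\A\x_\star\|^2}.
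\]
Then $1=t_0\le t_1\le\dots\le t_\star$ and $\y_k\perp\V_k$. By the Pythagorean
theorem,
\begin{equation}\label{eq:err}
  \ERR(\x^{(k)})=\frac{1/t_k-1/t_\star}{1-1/t_\star}
  =\frac{t_\star-t_k}{t_k(t_\star-1)}.
\end{equation}
The following two lemmas are exact for finite $m$ and $n$. Except in
\eqref{eq:star}, they do not require $m>n$.

\begin{lemma}\label{lem:rec}
Let $\A$ be standard Gaussian, and let a column method use $K<\min\{m,n\}$
linearly independent vectors $\et_k$. On an extension of the probability space
there are vectors $\g_k$ such that $\y_0,\g_0,\dots,\g_{K-1}$ are independent
standard Gaussian vectors in $\R^n$ and, for $k<K$,
\begin{equation}\label{eq:rec}
  t_{k+1}=t_k+\frac{\|(\bP_k-\bP_{k+1})\y_k\|^2}{\omega_k},\qquad
  \y_{k+1}=\bP_{k+1}\bigl(\y_k+\sqrt{t_{k+1}-t_k}\;\g_k\bigr),
\end{equation}
where $\omega_k\sim\chi^2_{m-k-1}$. If $m>n$, then for $k\le K$
\begin{equation}\label{eq:star}
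  \|\y_k\|^2=(t_\star-t_k)\,\omega_k',\qquad\text{where}\quad
  \omega'_k\sim\chi^2_{m-n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\U_k=\operatorname{span}(\bb)+\A\V_k$ and let $\bQ_k$ be the orthogonal
projector onto $\U_k^\perp$. The information $\mathcal F_k$ available after $k$
products consists of the seed, the restriction of $\A$ to $\V_k$ and the
restriction of $\A^T$ to $\U_k$. We claim that $\dim\U_k=k+1$ and that, given
$\mathcal F_k$, the map $\bG_k=\bQ_k\A\bP_k$ from $\V_k^\perp$ to $\U_k^\perp$
is a standard Gaussian matrix in orthonormal bases. This is clear for $k=0$.

Assume the claim for $k$. Let $\q_k$ be a unit vector spanning
$\V_{k+1}\cap\V_k^\perp$, with its sign chosen so that
$c_k=\q_k^T\y_k\ge0$. It is $\mathcal F_k$-measurable, and
$c_k=\|(\bP_k-\bP_{k+1})\y_k\|$. Receiving $\A\et_k$ amounts to receiving the
column $\z_k=\bG_k\q_k$. This is a standard Gaussian vector in $\U_k^\perp$, so
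$\omega_k=\|\z_k\|^2\sim\chi^2_{m-k-1}$ and
$\U_{k+1}=\U_k\oplus\operatorname{span}(\z_k)$. Receiving $\bH\et_k$ then
amounts to receiving $\A^T\z_k$. This vector is orthogonal to $\V_k$, and its
component along $\q_k$ is $\omega_k$. Its remaining part is $\sqrt{\omega_k}$
times the row of $\bG_k\bP_{k+1}$ in the direction of $\z_k$. Since
$\bG_k\bP_{k+1}$ is conditionally independent of $\z_k$, that row is standard
Gaussian in $\V_{k+1}^\perp$. After adding an independent Gaussian component in
$\V_{k+1}$, we can write
\begin{equation}\label{eq:Atz}
  \A^T\z_k=\omega_k\q_k-\sqrt{\omega_k}\,\bP_{k+1}\g_k ,
\end{equation}
with $\g_k$ standard Gaussian and independent of everything defined before it.
The other rows form $\bG_{k+1}$, which proves the claim for $k+1$.

The vector $\bu_k=t_k\br^{(k)}$ is the only $\bu\in\U_k$ with $\bu\perp\A\V_k$
and $\bb^T\bu=1$. It satisfies $\|\bu_k\|^2=t_k$ and $\A^T\bu_k=\y_k$. The
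vector $\bu_k-(c_k/\omega_k)\z_k$ lies in $\U_{k+1}$, has inner product $1$ with
$\bb$, and is orthogonal to $\A\V_k$ and to $\A\q_k$. Hence it equals
$\bu_{k+1}$. Taking its squared norm gives the first identity in
\eqref{eq:rec}. Applying $\A^T$ and using \eqref{eq:Atz} gives the second.

If $m>n$, then $t_\star$ is the least squared norm of a vector $\bu$ with
$\bb^T\bu=1$ and $\A^T\bu=\mathbf 0$. These vectors are exactly the sums
$\bu_k+\bu'$ with $\bu'\in\U_k^\perp$ and $\bG_k^T\bu'=-\y_k$. Therefore
$t_\star-t_k=\y_k^T(\bG_k^T\bG_k)^{-1}\y_k$. For a fixed unit vector
$\mathbf e$, the number $1/\mathbf e^T(\bG_k^T\bG_k)^{-1}\mathbf e$ is the
squared distance from one Gaussian column in $\R^{m-k-1}$ to the span of
$n-k-1$ others. Its law is $\chi^2_{m-n}$, and \eqref{eq:star} follows.
\end{proof}

\begin{lemma}\label{lem:bm}
In the setting of Lemma \ref{lem:rec}, the run of the method can be realized on
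a space with a filtration $(\G_t)_{t\ge0}$ and a standard $n$-dimensional
$(\G_t)$-Brownian motion $\B$ so that each $t_k$ is a stopping time, $\et_k$ and
$t_{k+1}$ are $\G_{t_k}$-measurable, and $\y_k=\bP_k\B(t_k)$. That is,
\[
  \frac{\A^T\br^{(k)}}{\|\br^{(k)}\|^2}
  =\bP_k\,\B\Bigl(\frac1{\|\br^{(k)}\|^2}\Bigr),\qquad k=0,\dots,K .
\]
\end{lemma}

\begin{proof}
By the previous proof, the run is generated recursively from the seed, $\y_0$
and the pairs $(\z_k,\g_k)$. Take a Brownian motion $\B$ and, independently of
it and of each other, the seed and standard Gaussian vectors $\z_k'\in\R^m$ and
$\g_k'\in\R^n$. Let $\G_t$ be generated by these auxiliary variables and by $\B$
up to time $t$. Put $\y_0=\B(1)$ and $\z_k=\bQ_k\z'_k$, and define $t_{k+1}$ by
\eqref{eq:rec}. Then put
\[
  \g_k=\frac{\B(t_{k+1})-\B(t_k)}{\sqrt{t_{k+1}-t_k}}\quad\text{if }t_{k+1}>t_k,
  \qquad \g_k=\g_k'\quad\text{otherwise}.
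\]
By induction, $\et_k$ and $t_{k+1}\ge t_k$ are $\G_{t_k}$-measurable, so
$t_{k+1}$ is a stopping time. By the strong Markov property, $\g_k$ is standard
Gaussian and independent of $\z_k$ and of the earlier part of the run. The run
therefore has the correct law, and $\A$ can be adjoined according to its
conditional law given the run. Since $\bP_{k+1}\bP_k=\bP_{k+1}$, the identity
$\y_k=\bP_k\B(t_k)$ follows from \eqref{eq:rec}.
\end{proof}

In the Gaussian model, \eqref{eq:star} with $k=0$ gives
\begin{equation}\label{eq:tbar}
  t_\star=\bar t+o_P(1),\qquad\text{where}\quad \bar t=\frac1{1-\rho}.
\end{equation}

\section{The cmADBCD method and its convergence}\label{sec:3}
We keep the direction $\et_k$ of the mADBCD method and replace its momentum term
by a combination of all previous steps. Besides \eqref{eq:rms}, we allow the
selection rule
\begin{equation}\label{eq:top}
  \tau_k=\bigl\{\text{indices of the $\lceil\delta n\rceil$ entries of
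  $\s^{(k)}$ of largest modulus}\bigr\},\qquad 0<\delta\le1,
\end{equation}
with ties broken by the index. With this rule we speak of the $\delta$-cmADBCD
method. For $\delta=1$ it is the CG method.

\begin{algorithm}[!htbp]
\caption{The cmADBCD method}\label{alg:cm}
\KwIn{$\bH$, $\s^{(0)}=\A^T\bb$, $K$ and $\x^{(0)}=\mathbf 0$.}
\KwOut{The iterate $\x^{(K)}$.}
\For{$k=0,1,\dots,K-1$, while $\s^{(k)}\ne\mathbf 0$,}{
  Select $\tau_k$ by \eqref{eq:rms} or \eqref{eq:top}, and form
  $\et_k=\sum_{j\in\tau_k}(\s^{(k)})_j\mathbf e_j$ and $\bH\et_k$\;
  Compute the momentum parameters
  $\beta_{k,l}=-\et_k^T\bH\p_l\,/\,\p_l^T\bH\p_l$ for $l<k$\;
  Store $\p_k=\et_k+\sum_{l<k}\beta_{k,l}\p_l$ and
  $\bH\p_k=\bH\et_k+\sum_{l<k}\beta_{k,l}\bH\p_l$\;
  With $\alpha_k=\|\et_k\|^2/\,\p_k^T\bH\p_k$, set
  $\x^{(k+1)}=\x^{(k)}+\alpha_k\p_k$ and $\s^{(k+1)}=\s^{(k)}-\alpha_k\bH\p_k$\;
}
\end{algorithm}

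Iteration $k$ takes $2n|\tau_k|+O(n(k+1))$ flops. In our upper bounds the number
of iterations does not depend on $n$, so the cost and storage of the momentum
are negligible. We first record a guarantee that holds for every matrix.

\begin{property}\label{prop:def}
If $\A$ has full column rank, Algorithm \ref{alg:cm} is well defined, and
$\x^{(k)}$ minimizes $\|\bb-\A\x\|$ over $\V_k$. The method finds $\x_\star$ in
at most $n$ iterations, and
\[
  \ERR(\x^{(k+1)})\le\Bigl(1-\frac{|\tau_k|\,\sigma_{\min}^2(\A)}
  {n\,\sigma_{\max}^2(\A_{\tau_k})}\Bigr)\ERR(\x^{(k)}).
\]
\end{property}

\begin{proof}
Suppose that $\p_0,\dots,\p_{k-1}$ is an $\bH$-orthogonal basis of $\V_k$ and
that $\mathbf 0\neq\s^{(k)}\perp\V_k$. As $\et_k^T\s^{(k)}=\|\et_k\|^2>0$, we
have $\et_k\notin\V_k$. Hence $\p_k$ extends the basis, and the choice of
$\alpha_k$ gives $\s^{(k+1)}\perp\V_{k+1}$. This proves all but the last
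statement. The decrease of $\|\A(\x-\x_\star)\|^2$ is at least that of a line
search along $\et_k$, which is
$\|\et_k\|^4/\|\A\et_k\|^2\ge\|\et_k\|^2/\sigma^2_{\max}(\A_{\tau_k})$. Both
rules give $\|\et_k\|^2\ge|\tau_k|\,\|\s^{(k)}\|^2/n$, and
$\|\s^{(k)}\|\ge\sigma_{\min}(\A)\|\A(\x^{(k)}-\x_\star)\|$.
\end{proof}

For Gaussian matrices the method is described by a scalar Markov chain. At each
step the chain is reset to zero if it exceeds a threshold, and then receives
Gaussian noise. Let $X_0$ be standard normal, and define
\begin{equation}\label{eq:chain}
  Y_k=X_k\ind\{|X_k|\ge\vartheta_k\},\qquad \sigma_k^2=\rho\,\E Y_k^2,\qquad
  X_{k+1}=X_k-Y_k+\sigma_k\xi_k .
\end{equation}
Write $M_k=\E X_k^2$ and $\delta_k=\Prob(|X_k|\ge\vartheta_k)$. The threshold
$\vartheta_k\ge0$ is fixed by $\vartheta_k^2=M_k$ for rule \eqref{eq:rms}, and
by $\delta_k=\delta$ for rule \eqref{eq:top}. By induction, $X_k$ has an even
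positive density and $\sigma_k>0$. Moreover,
\begin{equation}\label{eq:M}
  M_0=1,\qquad M_{k+1}=M_k-(1-\rho)\,\E Y_k^2 .
\end{equation}

\begin{theorem}\label{thm:se}
Let $\A$ be standard Gaussian with $n/m\to\rho\in(0,\infty)$, and let $\bb$ be a
fixed unit vector. For each fixed $k$, Algorithm \ref{alg:cm} satisfies
\[
  |\tau_k|/n=\delta_k+o_P(1),\qquad t_k=1+\sum_{l<k}\sigma_l^2+o_P(1).
\]
If $\rho<1$, then
\begin{equation}\label{eq:limit}
  \ERR(\x^{(k)})=\frac{(1-\rho)M_k}{1-\rho M_k}+o_P(1).
\end{equation}
This limit is less than $\varepsilon$ if and only if $\log(1/M_k)>L$.
\end{theorem}

\begin{proof}
Even if $m\le n$, the first $\min\{m,n\}-1$ iterations are almost surely well
defined. Indeed, $\A$ is injective on $\V_k$ because $\dim\U_k=k+1$, and
\eqref{eq:rec} shows inductively that $\y_k\ne\mathbf 0$.

We first note that
\begin{equation}\label{eq:orth}
  \E\,Y_kY_l=0\qquad(l<k).
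\end{equation}
On the event $Y_l\neq0$ we have $X_{l+1}=\sigma_l\xi_l$. On this event $Y_k$ is
therefore an odd function of $(\xi_l,\dots,\xi_{k-1})$, and that vector is
independent of $Y_l$. This gives \eqref{eq:orth}.

Run \eqref{eq:chain} in each coordinate, starting from $\y_0$ and using the
vectors $\g_k$ of Lemma \ref{lem:rec} as noise. This gives vectors
$\mathbf X_k,\mathbf Y_k\in\R^n$ whose coordinates are independent copies of the
chain. Write $\bu\approx\bu'$ if $\|\bu-\bu'\|^2/n=o_P(1)$. We prove by
induction that $\y_k\approx\mathbf X_k$.

Suppose that $\y_l\approx\mathbf X_l$ for $l\le k$. Both selection rules are
invariant under scaling, so $\hat\et_l=t_l\et_l$ is obtained by thresholding
$\y_l$. The threshold tends to $\vartheta_l$ in probability. For \eqref{eq:rms}
this follows from the law of large numbers. For \eqref{eq:top} we use in
addition that the distribution function of $|X_l|$ is continuous and strictly
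increasing on $[0,\infty)$. Thus, for any $\gamma>0$ and with probability
tending to one, an index on which the selections for $\y_l$ and $\mathbf X_l$
differ satisfies
\[
  \bigl||(\mathbf X_l)_j|-\vartheta_l\bigr|\le2\gamma\qquad\text{or}\qquad
  |(\y_l-\mathbf X_l)_j|>\gamma .
\]
The fraction of such disagreements is therefore $o_P(1)$. Since
$\E X_l^2<\infty$, it follows that $\hat\et_l\approx\mathbf Y_l$ and
$|\tau_l|/n=\delta_l+o_P(1)$.

By \eqref{eq:orth}, the Gram matrix of $\hat\et_0,\dots,\hat\et_k$, divided by
$n$, tends to a positive diagonal matrix. Hence
$\bP_k\hat\et_k\approx\hat\et_k$. As
$\y_k^T\bP_k\hat\et_k=\|\hat\et_k\|^2$, we obtain
\[
  (\bP_k-\bP_{k+1})\y_k
  =\frac{\|\hat\et_k\|^2}{\|\bP_k\hat\et_k\|^2}\,\bP_k\hat\et_k
  \approx\mathbf Y_k .
\]
Also $\omega_k/n=1/\rho+o_P(1)$, and
$\|\g_k-\bP_{k+1}\g_k\|^2\sim\chi^2_{k+1}$. Now \eqref{eq:rec} gives
$t_{k+1}-t_k=\sigma_k^2+o_P(1)$ and $\y_{k+1}\approx\mathbf X_{k+1}$, which
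completes the induction.

For $\rho<1$, \eqref{eq:M} gives $1+\sum_{l<k}\sigma_l^2=(1-\rho M_k)/(1-\rho)$.
Substituting this and \eqref{eq:tbar} into \eqref{eq:err} yields
\eqref{eq:limit}. The last statement follows by solving for $M_k$.
\end{proof}

For $\delta=1$ we get $M_k=\rho^k$, which recovers \eqref{eq:L}. The
root-mean-square rule has a rate of the same order as $\rho\to1$.

\begin{theorem}\label{thm:rms}
For rule \eqref{eq:rms} and every $\rho>0$,
\begin{equation}\label{eq:capture}
  \E Y_k^2\ge\frac{2+\delta_k}3\,M_k,\qquad \delta_k\le1-\frac1{\sqrt3}.
\end{equation}
Consequently, in the Gaussian model the cmADBCD method satisfies
\[
  \ERR(\x^{(k)})\le\Bigl(1-\frac23(1-\rho)\Bigr)^k+o_P(1)
  =\Bigl(1-\frac{8\kappa}{3(\kappa+1)^2}\Bigr)^k+o_P(1).
\]
With probability tending to one, it reaches $\ERR\le\varepsilon$ within
$\frac32\kappa\log(1/\varepsilon)+1$ iterations.
\end{theorem}

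\begin{proof}
Call a law symmetric unimodal if it consists of a possible atom at $0$ and an
even density that is nonincreasing on $(0,\infty)$. Moving the mass outside
$(-\vartheta_k,\vartheta_k)$ to $0$ preserves this property. So does convolution
with a centered normal law, by Wintner's theorem \cite[Chapter 1]{DJ}. Hence
every $X_k$ is symmetric unimodal, and the bound on $\delta_k$ is Gauss's
inequality \cite[Chapter 1]{DJ} at one standard deviation.

Given $|X_k|<\vartheta_k$, the variable $|X_k|$ has a nonincreasing density on
$(0,\vartheta_k)$. Its conditional second moment is therefore at most
$\vartheta_k^2/3=M_k/3$. Thus $M_k-\E Y_k^2\le(1-\delta_k)M_k/3$, which is the
first bound. The remaining statements follow from \eqref{eq:M},
\eqref{eq:limit} and $1-\rho=4\kappa/(\kappa+1)^2\ge1/\kappa$.
\end{proof}

\begin{remark}\label{rem:flops}
If $\bH$ is not formed, then $\A^T(\A\et_k)$ takes $2m(n+|\tau_k|)$ flops. To
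leading order, this is $(1+\delta_k)/2$ times the cost of a CG step on the
normal equations. For $1/2\le\rho<1$ we have
\begin{equation}\label{eq:flops}
  \frac{M_{k+1}}{M_k}\le1-(1-\rho)\frac{2+\delta_k}{3}<\rho^{(1+\delta_k)/2},
\end{equation}
so the cmADBCD method has the better rate per flop. To verify the second
inequality, note that its right side minus its left side is concave in $\rho$
and vanishes at $\rho=1$. At $\rho=1/2$ this difference equals
$2^{-(1+\delta_k)/2}-(4-\delta_k)/6$. That is a convex function of $\delta_k$
with value $0$ and slope $\frac16-\frac{\log2}4<0$ at $1$, so it is positive for
$\delta_k<1$. By the second bound in \eqref{eq:capture}, the margin in
\eqref{eq:flops} is uniform in $k$.
\end{remark}

\begin{remark}\label{rem:row}
A consistent right-hand side $\bb=\A\x_\star$ with a fixed
$\x_\star\ne\mathbf 0$ depends on $\A$. It is covered by the row-action form of
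the method. Run Algorithm \ref{alg:cm} with rule \eqref{eq:rms},
$\bH=\A\A^T$ and $\s^{(0)}=\bb$, and multiply the $k$th iterate by $\A^T$ to get
$\tilde\x^{(k)}$. This is the method for the matrix $\A^T$ and the right-hand
side $\x_\star$, so Theorem \ref{thm:se} applies with $1/\rho$ in place of
$\rho$. Since $1+\sum_{l<k}\sigma_l^2\ge M_k$, relations \eqref{eq:M} and
\eqref{eq:capture} give the accelerated rate
\[
  \frac{\|\tilde\x^{(k)}-\x_\star\|^2}{\|\x_\star\|^2}
  \le\Bigl(\frac{3\rho}{2+\rho}\Bigr)^k+o_P(1).
\]
\end{remark}

\section{The $\delta$-cmADBCD method and its convergence}\label{sec:4}
Smaller blocks need more iterations, but they spend each column on a larger
residual entry. To state the resulting gain, let
\[
  \psi(z)=\int_0^1e^{-z^2(1-s^2)/2}\,ds,\qquad
  T(z)=\int_0^z2y\,\psi(y)\,dy=2\int_0^z\!\!\int_0^ye^{(x^2-y^2)/2}\,dx\,dy .
\]
On $[0,\infty)$ the function $\psi$ decreases strictly from $1$ to $0$. Hence so
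does $T(z)/z^2=\int_0^12s\,\psi(sz)\,ds$.

\begin{definition}\label{def:w}
For $\rho\in(0,1)$, let $a=a(\rho)$ be the unique positive solution of
$T(a)=\rho a^2$, and put $w(\rho)=1/T(a)$.
\end{definition}

\begin{lemma}\label{lem:w}
We have $\psi(z)\ge1/(1+z^2)$. The function $w$ is continuous and satisfies
$w(\rho)\log(1/\rho)<1$ for all $\rho\in(0,1)$. Moreover,
$w(\rho)\log(1/\rho)\to1/6$ as $\rho\to1$.
\end{lemma}

\begin{proof}
Since $(1-s^2)/2\le1-s$, we get
$\psi(z)\ge(1-e^{-z^2})/z^2\ge1/(1+z^2)$. Thus $T(a)\ge\log(1+a^2)$, so
$a^2\le e^{T(a)}-1<T(a)e^{T(a)}$. This means that $\log(1/\rho)<T(a)$.
Continuity follows from the strict monotonicity of $T(z)/z^2$. As $\rho\to1$ we
have $a\to0$ and $T(a)=a^2-a^4/6+O(a^6)$. Hence $1-\rho\sim a^2/6$ and
$T(a)\sim6(1-\rho)$.
\end{proof}

By Lemma \ref{lem:bm} and \eqref{eq:star}, the natural scale of the residual is
the square root of the remaining Brownian time. If the remaining time falls from
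$v$ to $v'=ve^{-u}$, then
\begin{equation}\label{eq:scale}
  \frac{x+\sqrt{v-v'}\,\xi}{\sqrt{v'}}
  =e^{u/2}\frac{x}{\sqrt v}+\sqrt{e^u-1}\;\xi .
\end{equation}
We therefore introduce
\[
  \cS_u\phi(z)=\E\,\phi\bigl(e^{u/2}z+\sqrt{e^u-1}\,\xi\bigr),\qquad
  \cL\phi(z)=\tfrac12\bigl(\phi''(z)+z\phi'(z)\bigr).
\]
These are the semigroup and the generator of the diffusion with drift $z/2$ and
unit variance. Direct differentiation gives $\cL T=1$ and $\cL z^2=1+z^2$. The
next lemma describes the stationary law of this diffusion when it is reset to
$0$ at $\pm a$.

\begin{lemma}\label{lem:profile}
For each $\rho\in(0,1)$ there is a bounded symmetric random variable $Z_\rho$
with $\E Z_\rho^2=1/\rho-1$ such that, for all $u\ge0$ and $y>0$,
\[
  \Prob\bigl(|e^{u/2}Z_\rho+\sqrt{e^u-1}\,\xi|>y\bigr)
  \le\Prob(|Z_\rho|>y)+w(\rho)\,u .
\]
\end{lemma}

\begin{proof}
Write $w=w(\rho)$, and let $|Z_\rho|$ have the density
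\[
  f(z)=2w\,e^{z^2/2}\int_z^ae^{-x^2/2}\,dx,\qquad 0\le z\le a .
\]
Its integral is $wT(a)=1$. We have $f(a)=0$ and $zf-f'=2w$. For a smooth even
function $\phi$, integration by parts gives
\begin{equation}\label{eq:stat}
  \E\,\cL\phi(Z_\rho)=\frac12\int_0^a\phi'\,(zf-f')\,dz
  =w\bigl(\phi(a)-\phi(0)\bigr).
\end{equation}
For $\phi=z^2$ this reads $1+\E Z_\rho^2=wa^2=1/\rho$.

Now let $\phi_u=\cS_u\ind\{|\cdot|>y\}$. For $u>0$ this function is smooth and
even, takes values in $[0,1]$, and satisfies $\partial_u\phi_u=\cL\phi_u$. By
\eqref{eq:stat}, $\frac{d}{du}\E\phi_u(Z_\rho)\le w$. Since $Z_\rho$ has a
density, $\E\phi_u(Z_\rho)\to\Prob(|Z_\rho|>y)$ as $u\to0$. Integration in $u$
completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider the Gaussian model, let $0<\delta<1$, and put
\[
  w_\delta(\rho)=\inf_{\rho<\rho'<1}
  \Bigl(w(\rho')+\frac{\delta}{\log(\rho'/\rho)}\Bigr).
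\]
With probability tending to one, the $\delta$-cmADBCD method reaches
$\ERR\le\varepsilon$ with work at most $w_\delta(\rho)L+2$, in at most
$(w_\delta(\rho)L+2)/\delta$ iterations. Moreover, $w_\delta(\rho)\to w(\rho)$
as $\delta\to0$.
\end{theorem}

\begin{proof}
In the chain \eqref{eq:chain}, put $v_k=\rho M_k/(1-\rho)$ and
$u_k=\log(v_k/v_{k+1})>0$. By \eqref{eq:M}, $v_{k+1}=v_k-\sigma_k^2$. Fix
$\rho'\in(\rho,1)$, let $Z=Z_{\rho'}$, and define
\[
  D_k=\sup_{y>0}\Bigl[\Prob\bigl(|X_k|>y\sqrt{v_k}\bigr)-\Prob(|Z|>y)\Bigr]
  \in[0,1].
\]
The reset moves the outermost mass $\delta$ to zero. Hence
$Z'=(X_k-Y_k)/\sqrt{v_k}$ satisfies
\begin{equation}\label{eq:cut}
  \Prob(|Z'|>y)\le\Prob(|Z|>y)+(D_k-\delta)_+\qquad(y>0).
\end{equation}
By integration over level sets, $\E\phi(Z')\le\E\phi(Z)+(D_k-\delta)_+$ for
every continuous even $\phi:\R\to[0,1]$ that is nondecreasing on $[0,\infty)$.
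The function $\cS_{u_k}\ind\{|\cdot|>y\}$ is of this kind. By \eqref{eq:scale},
its expectation at $Z'$ is $\Prob(|X_{k+1}|>y\sqrt{v_{k+1}})$. Lemma
\ref{lem:profile} now gives
\begin{equation}\label{eq:D}
  D_{k+1}\le(D_k-\delta)_++w(\rho')\,u_k .
\end{equation}

Next we show that a step with $D_k\le\delta$ makes substantial progress. In this
case \eqref{eq:cut} gives $\E Z'^2\le\E Z^2=1/\rho'-1$. Since
$M_k=(1/\rho-1)v_k$,
\[
  \sigma_k^2=\rho\bigl(M_k-v_k\,\E Z'^2\bigr)\ge(1-\rho/\rho')\,v_k ,
\]
and so $u_k\ge\log(\rho'/\rho)$. Whether or not $D_k\le\delta$, we conclude that
\[
  (D_k-\delta)_+\le D_k-\delta+\frac{\delta\,u_k}{\log(\rho'/\rho)} .
\]
Insert this into \eqref{eq:D} and sum over $k<K$. Using $D_0\le1$, $D_K\ge0$ and
$\sum_{k<K}u_k=\log(1/M_K)$, and taking the infimum over $\rho'$, we get
\[
  \delta K\le1+w_\delta(\rho)\log(1/M_K).
\]

Let $K$ be the least integer with $\delta K>1+w_\delta(\rho)L$. Then
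$\log(1/M_K)>L$, so Theorem \ref{thm:se} shows that $\ERR(\x^{(K)})<\varepsilon$
with probability tending to one. The work is
$K\lceil\delta n\rceil/n\le w_\delta(\rho)L+1+\delta+o(1)$. Finally, $w$ is
increasing and continuous, so $w_\delta(\rho)\to w(\rho)$.
\end{proof}

\section{Optimality and comparisons}\label{sec:5}
\subsection{Comparison of the $\delta$-cmADBCD method with all column methods}
A general column method need not reset coordinates. It may put arbitrary numbers
into $\et_k$ and recombine all earlier directions, so no scalar chain describes
it. We will follow instead the smallest tail function that $\B(t)$ can have
modulo the current search space. Two lemmas are needed.

\begin{lemma}\label{lem:h}
Let $a=a(\rho)$, $\mu=\psi(a)$ and $\nu=T(a)-\mu a^2$, and define
\[
  h(z)=\frac{T(z)-\mu z^2}{\nu}\quad(|z|\le a),\qquad h(z)=1\quad(|z|>a).
\]
Then $\nu>0$ and $(1-\mu/\rho)/\nu=w(\rho)$. The function $h$ is even and
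increases from $0$ to $1$ on $[0,a]$. For every square-integrable random
variable $Z$ and every $u\ge0$,
\begin{equation}\label{eq:h}
  \E\,\cS_uh(Z)\ge\E h(Z)+\frac{u-\mu(e^u-1)(1+\E Z^2)}{\nu}.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $T(z)-\mu z^2$ is $2z(\psi(z)-\mu)$, which is positive on
$(0,a)$ and vanishes at $a$. Hence $\nu>0$, $h$ is monotone as stated, and $h'$
is Lipschitz with compact support. The formula for $w(\rho)$ follows from
$\nu=T(a)(1-\mu/\rho)$.

For $|z|<a$ we have $\nu\,\cL h=1-\mu(1+z^2)$. For $|z|>a$ we have
$\nu\,\cL h=0\ge1-\mu(1+z^2)$, by Lemma \ref{lem:w}. Now apply Dynkin's formula
$\cS_uh=h+\int_0^u\cS_r\cL h\,dr$ and the identity
$\cS_r(1+z^2)=e^r(1+z^2)$.
\end{proof}

\begin{lemma}\label{lem:vc}
Let $\zeta_1,\dots,\zeta_n$ be independent real random variables, and let
$\V\subset\R^n$ be a fixed subspace with $\dim\V+2\le d\le n$. Then
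\[
  \E\sup_{\bv\in\V,\ y>0}\ \frac1n\sum_{j=1}^n
  \Bigl[\Prob(|\zeta_j-\bv_j|>y)-\ind\{|\zeta_j-\bv_j|>y\}\Bigr]
  \le\sqrt{\frac{8d\log(2en/d)}{n}} .
\]
\end{lemma}

\begin{proof}
This is the Vapnik--Chervonenkis argument; see \cite[Chapters 3 and 4]{DL}. For
fixed $\zeta_1,\dots,\zeta_n$, the $2n$ numbers $\pm(\zeta_j-\bv_j)-y$ form a
vector that lies in a linear space of dimension at most $d$. By Sauer's lemma,
such vectors have at most $N=(2en/d)^d$ patterns of positive entries. So the
vector of indicators takes at most $N$ values. Symmetrization, which needs only
independence, bounds the left side by twice the expected maximum of $N$
Rademacher averages of vectors in $\{0,1\}^n$. That maximum has expectation at
most $\sqrt{2\log N/n}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider the Gaussian model. Let $K=o(n)$ and $0\le W<w(\rho)L-2$. For every
sequence of column methods with at most $K$ products,
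\[
  \Prob\bigl(\text{the work is at most }W\text{ and }
  \ERR(\hat\x)\le\varepsilon\bigr)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Call the event in the statement $\mathcal E$. We discard products with linearly
dependent vectors, and append products with coordinate vectors until there are
exactly $K$. On $\mathcal E$ these $K$ products have work at most $W+o(1)$. We
then add one more independent vector $\et_K$, whose work is not counted, so that
$\hat\x\in\V_{K+1}$. On $\mathcal E$ we have $\ERR(\x^{(K+1)})\le\varepsilon$.
We realize the run as in Lemma \ref{lem:bm}.

\emph{Step 1: the clock must come close to $\bar t$.} Chi-square tail bounds and
a union bound give, uniformly in $k$,
\begin{equation}\label{eq:chi}
  \omega_k/n=1/\rho+o_P(1),\qquad \omega_k'/n=1/\rho-1+o_P(1).
\end{equation}
By \eqref{eq:rec} and \eqref{eq:star},
$t_{K+1}-t_K\le(t_\star-t_K)\,\omega'_K/\omega_K$. Thus
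$t_\star-t_{K+1}\ge(\rho-o_P(1))(t_\star-t_K)$. Put $v_0=\bar t-1$. By
\eqref{eq:err} and \eqref{eq:tbar}, on $\mathcal E$,
\[
  t_\star-t_{K+1}\le
  \frac{\varepsilon\,t_\star(t_\star-1)}{1+\varepsilon(t_\star-1)}
  =v_0e^{-L}+o_P(1).
\]
Therefore $\bar t-t_K\le v_0e^{-L}/\rho+o_P(1)$ on $\mathcal E$.

Since $w(\rho)\log(1/\rho)<1$, we can fix $u$ with $0<u<L-\log(1/\rho)$ and
$W+1<w(\rho)u$. By Lemma \ref{lem:h}, we can then fix an integer $N$ so large
that $\Delta=u/N$ satisfies
\begin{equation}\label{eq:N}
  W+1<N\,\frac{\Delta-\mu(e^\Delta-1)/\rho}{\nu}.
\end{equation}
For $0\le i\le N$ let $v_i=v_0e^{-i\Delta}$ and $\theta_i=\bar t-v_i$. These
times are deterministic. Apart from an event of vanishing probability, we have
$1=\theta_0<\dots<\theta_N<t_K$ on $\mathcal E$.

\emph{Step 2: the Brownian motion stays close to the search space.} Let
\[
  \V(t)=\operatorname{span}\{\et_k:\ k<K,\ t_k\le t\}.
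\]
This subspace is $\G_t$-measurable. Fix $t=\theta_i$. On the event $t<t_K$ there
is a unique $k<K$ with $t_k\le t<t_{k+1}$, and $\V(t)=\V_{k+1}$. This event, the
index $k$ and the time $t_{k+1}$ are $\G_t$-measurable. Let $\mathbf e$ be a
$\G_t$-measurable unit vector in $\V(t)^\perp$ with
$\mathbf e^T\B(t)=\operatorname{dist}(\B(t),\V(t))$. Then
\[
  \|\y_{k+1}\|\ge\mathbf e^T\B(t_{k+1})
  =\operatorname{dist}(\B(t),\V(t))+\mathbf e^T\bigl(\B(t_{k+1})-\B(t)\bigr).
\]
Given $\G_t$, the last term is normal with mean zero and variance
$t_{k+1}-t\le t_\star$. It is therefore bounded in probability. By
\eqref{eq:star}, \eqref{eq:chi} and $t_{k+1}>t$, we conclude that on
$\mathcal E$
\begin{equation}\label{eq:lag}
  \frac1n\operatorname{dist}\bigl(\B(\theta_i),\V(\theta_i)\bigr)^2
  \le\Bigl(\frac1\rho-1\Bigr)v_i+o_P(1),\qquad 0\le i\le N .
\end{equation}

\emph{Step 3: the smallest tail function.} For $y>0$ define
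\[
  F_i(y)=\min_{\bv\in\V(\theta_i)}\ \frac1n\,
  \bigl|\{j:\ |\B_j(\theta_i)-\bv_j|>y\sqrt{v_i}\}\bigr| .
\]
This is a nonincreasing step function with values in $[0,1]$ that vanishes for
large $y$. For a given outcome of the run, let $Z_i\ge0$ be an auxiliary random
variable with tail function $F_i(y+)$. Let $\E'$ denote expectation over $Z_i$
alone. For every $\bv\in\V(\theta_i)$, the empirical law of the numbers
$|\B_j(\theta_i)-\bv_j|/\sqrt{v_i}$ stochastically dominates the law of $Z_i$.
In particular, \eqref{eq:lag} implies that on $\mathcal E$
\begin{equation}\label{eq:second}
  1+\E'Z_i^2\le1/\rho+o_P(1).
\end{equation}

Let $W_i$ be the work of the products with $k<K$ and
$\theta_i<t_k\le\theta_{i+1}$. Every vector of $\V(\theta_{i+1})$ agrees with
some vector of $\V(\theta_i)$ outside at most $nW_i$ coordinates. Hence
\[
  F_{i+1}(y)\ge\min_{\bv\in\V(\theta_i)}\ \frac1n\,
  \bigl|\{j:\ |\B_j(\theta_{i+1})-\bv_j|>y\sqrt{v_{i+1}}\}\bigr|-W_i .
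\]
Given $\G_{\theta_i}$, the subspace $\V(\theta_i)$ is fixed and the coordinates
of $\B(\theta_{i+1})$ are independent. We apply Lemma \ref{lem:vc}
conditionally, with $d=K+2=o(n)$. Put
$\phi_y=\cS_\Delta\ind\{|\cdot|>y\}$. By \eqref{eq:scale}, uniformly in $y$,
\begin{align*}
  F_{i+1}(y)&\ge\inf_{\bv\in\V(\theta_i)}\ \frac1n\sum_{j=1}^n
  \phi_y\Bigl(\frac{\B_j(\theta_i)-\bv_j}{\sqrt{v_i}}\Bigr)-W_i-o_P(1)\\
  &\ge\E'\phi_y(Z_i)-W_i-o_P(1).
\end{align*}
The second inequality follows from stochastic domination, because $\phi_y$ is
even and nondecreasing on $[0,\infty)$.

\emph{Step 4: summation.} Integrate the last inequality against the probability
measure $h'(y)\,dy$ on $(0,a)$. The left side becomes $\E'h(Z_{i+1})$, and
$\int_0^a\phi_y\,h'(y)\,dy=\cS_\Delta h$. By \eqref{eq:h} and \eqref{eq:second},
on $\mathcal E$,
\[
  \E'h(Z_{i+1})\ge\E'h(Z_i)+\frac{\Delta-\mu(e^\Delta-1)/\rho}{\nu}-W_i-o_P(1).
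\]
Sum over $0\le i<N$, and use $0\le h\le1$ and $\sum_iW_i\le W+o(1)$. On
$\mathcal E$ we obtain
\[
  W+1\ge N\,\frac{\Delta-\mu(e^\Delta-1)/\rho}{\nu}-o_P(1).
\]
Inequality \eqref{eq:N} is strict and does not involve $n$. Therefore
$\Prob(\mathcal E)\to0$.
\end{proof}

\begin{remark}
Some restriction on the number of products is necessary. The $n$ products with
coordinate vectors have total work $1$ and reveal $\bH$, after which Definition
\ref{def:col} permits a direct solution at no charge. The condition $K=o(n)$
excludes this, and places no limit on the computation between products.
\end{remark}

\subsection{Comparison of the $\delta$-cmADBCD method with the CG method}
By Theorems \ref{thm:upper} and \ref{thm:lower}, every work budget above
$w(\rho)L+2$ suffices for the $\delta$-cmADBCD method with a small enough
$\delta$, and no budget below $w(\rho)L-2$ suffices for any column method with
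$o(n)$ products. Table \ref{tab:1} compares $w(\rho)$ with the constant of the
CG method in \eqref{eq:L}. The entries are rounded values from Definition
\ref{def:w}, not measured timings. The first three aspect ratios occur in the
experiments of \cite{TDQG}. The constant of the CG method is larger at every
aspect ratio, by Lemma \ref{lem:w}.

\begin{table}[!htbp]
\centering
\caption{Work per $e$-fold reduction of the squared error in the Gaussian model.}
\label{tab:1}
\begin{tabular}{lccccc}
\toprule
$\rho=n/m$ & $0.1$ & $0.2$ & $0.5$ & $0.9$ & $\to1$\\
\midrule
CG method, $1/\log(1/\rho)$ & $0.43$ & $0.62$ & $1.44$ & $9.49$ & $\sim\kappa/4$\\
Optimal constant, $w(\rho)$ & $0.19$ & $0.23$ & $0.37$ & $1.70$ & $\sim\kappa/24$\\
speed-up & $2.3$ & $2.7$ & $3.9$ & $5.6$ & $6$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:6}
On a Gaussian least-squares problem, a column method tracks an $n$-dimensional
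Brownian motion and pays for each coordinate that it updates. The CG method
updates all coordinates at once. A greedy method updates a coordinate only after
it has moved far, and conjugate momentum keeps the earlier updates from being
undone. This gives an accelerated, dimension-free rate for the
root-mean-square rule with no parameter to tune. With small blocks it gives the
optimal constant $w(\rho)$, which is asymptotically one sixth of that of the CG
method on ill-conditioned problems.

The rates are proved in exact arithmetic, for Gaussian matrices, as
$n\to\infty$. The work does not include the cost of forming $\bH$ (Remark
\ref{rem:flops} treats the case where it is not formed), and the lower bound
concerns only access through the products of Definition \ref{def:col}. We have
not shown that the mADBCD method itself, with one fixed momentum term, is
accelerated. For the consistent right-hand sides used in \cite{TDQG}, we have
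analyzed only the row-action form of Remark \ref{rem:row}. These two cases, and
the extension to other random matrices, remain open.

\end{document}
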